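# LOCKED VIEWS: The Limits of Sample Selection in Schema Integration by Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system that discovers a view by example shows source rows to a user and asks whether each belongs in the view. It is useful only if it asks few questions. The usual remedy is a likelihood bias, which says how probable each predicate is. We ask whether such a bias can be turned efficiently into a nearly optimal choice of questions.

Under a standard cryptographic assumption it cannot, even when the view is a conjunction of equalities over one table and the bias is exactly right. On tables with $m$ rows, a polynomial-time strategy within a factor $m^{1-\varepsilon}$ of the optimal expected number of questions would give an efficient decoder for every reliably decodable binary linear code. The exponent is tight, since asking about every row is within a factor $m$. If learning parity with noise is subexponentially hard, there are tables on which polylogarithmically many questions determine the view, while $m^{1-\varepsilon}$ efficiently chosen questions do not even approximate it.

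## 1. INTRODUCTION

The Sphinx system (Barbançon and Miranker, 2007) learns the *Where* clause of a view from yes or no answers. It shows only rows that exist in the sources, and it stops when the answers determine the view. If arbitrary rows could be invented, one question per candidate predicate would suffice. Most of those rows are missing from real data, so the order of the questions matters a great deal.

Sphinx chooses its questions using two beliefs: the target contains few predicates, and catalog statistics indicate which ones are likely. Its authors propose a general program along these lines, in which the inductive bias of an integration tool is converted into a rule for selecting examples. They expect success to depend mainly on whether the bias fits the problem (their Section 8.2).

We study this program in a very favorable case. There is one table, given explicitly, with $m$ rows and $n$ candidate predicates. Each predicate belongs to the target independently with a known probability $p$, and the user never errs. Consistency and convergence can both be tested in polynomial time. The only difficulty left is to choose the next question.

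We prove that this difficulty is essentially as large as it can be.

- A polynomial-time strategy within a factor $m^{1-\varepsilon}$ of optimal would decode, in polynomial time, every binary linear code that exhaustive search decodes reliably (Theorem 1).
- If random linear codes are hard to decode, there are tables on which $2n\le m^{\varepsilon}$ questions suffice on average, but no efficient algorithm approximates the view with $m^{1-\varepsilon}$ questions. Under subexponential hardness, $n$ is polylogarithmic in $m$ (Theorem 2).
- This exponential gap requires a bias toward short queries. For constant $p$, a simple strategy usually needs only quasi-polynomially many questions in $n$ and the optimum (Theorem 3).

The main technical step makes the labels of a table reveal a prescribed linear function of hidden random bits, and almost nothing else about them. This is possible although each label is a single OR of independent events.

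Section 2 covers earlier work, and Section 3 describes the idea on a simple table. Section 4 fixes the model. Section 5 builds the hard tables, and Section 6 states their properties and the main theorems. Section 7 treats dense biases, and Section 8 considers the scope of the results. The Appendix contains all proofs.

## 2. RELATED WORK

### 2.1 Query Discovery by Example

Barbançon and Miranker (2007) evaluate their selection heuristics experimentally. Bonifati, Ciucanu and Staworko (2016) study a closely related interaction for join queries. They recognize uninformative tuples for equijoins in polynomial time and compare several strategies.

Bshouty et al. (2017) learn disjunctions, and dually conjunctions, of $n$ arbitrary predicates within a factor $n$ of the optimal *worst-case* number of questions. Their algorithm is efficient on an explicit table. A worst-case benchmark gives no credit for using a bias. Theorem 2 shows that for the expected number of questions no factor polynomial in $n$ is attainable.

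### 2.2 Active Learning with a Prior

When the hypotheses are listed explicitly, minimizing the expected number of questions is NP-hard (Hyafil and Rivest, 1976). The best achievable ratio is logarithmic in the length of the list (Chakaravarthy et al., 2007; Gupta et al., 2017). In our setting the list would have $2^n$ entries.

Dasgupta (2004) shows that asking the most evenly split question is within a factor $O(\log(1/p_{\min}))$ of optimal, where $p_{\min}$ is the least probability of a hypothesis. For $p\le 1/2$ this factor is $O(n\log(1/p))$. Golovin and Krause (2011) extend the guarantee to approximately even splits. Gonen, Sabato and Shalev-Shwartz (2013) find such splits efficiently for halfspaces drawn uniformly from a ball. Our results rule out a counterpart for conjunctions with independent predicates. We know of no earlier hardness result beyond a logarithmic factor for this average-case problem.

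### 2.3 Computational Gaps and Borrowed Tools

Cryptography has been used to make membership queries unhelpful (Angluin and Kharitonov, 1995), and to separate efficient from unrestricted sample complexity (Decatur et al., 1999; Servedio, 2000). Goldreich and Izsak (2012) obtain one-way functions from monotone circuits. Here only one layer of OR gates is available, and the prior has no correlations in which to store a ciphertext.

Our model is also group testing with a restricted family of pools. Coja-Oghlan et al. (2022) give low-degree evidence for a constant-factor computational gap on random non-adaptive designs. We use constructed designs, allow full adaptivity, and give a reduction.

Our parity gadget adapts two known ideas. Anonymous additive shares reveal only their sum (Ishai et al., 2006), and a linear map can be re-encoded so that each input affects few outputs (Applebaum et al., 2009). We also use the theorem of Goldreich and Levin (1989) and the hybrid and direct-product arguments of Yao (1982).

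## 3. AN ILLUSTRATIVE TABLE

Divide some of the columns into $c$ *wheels*, and each wheel into $q$ groups called *switches*. A switch is *open* if the target constrains none of its columns. For each choice of one switch per wheel, include the row that differs from the user's initial example in exactly those columns. Include also every row that differs in one further column.

If all the chosen switches are open, the first row is positive and the others test one predicate each. Then $n$ questions finish the dialogue. Until such a choice is found, every answer is no. If a switch is open with probability $\theta$, a blind guess succeeds with probability $\theta^c$.

Now add a few rows whose labels spell out an encrypted list of the open switches. A strategy with unlimited time asks about these rows and decrypts the list. An efficient strategy can only guess.

The obstacle is that nobody is available to do the encrypting, since the predicates are drawn independently. We overcome it in two steps. First, ORs of rare events can be used to count. Second, further rare events can blur those counts until only the desired parities remain.

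## 4. SEARCH SPACE AND LIKELIHOOD BIAS

### 4.1 Tables and Strategies

**Definition: *Instance***

An instance consists of predicates $1,\dots,n$, a family of $m$ subsets of $[n]$ called *rows*, and a rational $p\in(0,1)$. Each row is identified with the set of predicates it violates. The *target* $K\subseteq[n]$ contains each predicate independently with probability $p$. A row $V$ is *positive* if $V\cap K=\emptyset$, and *negative* otherwise. The *view* $\mathcal V$ is the set of positive rows.

When the empty row is present, this is a Sphinx problem on one table with $n$ binary columns. The initial example is the all-zero row, and predicate $i$ says that column $i$ equals 0. An instance is *balanced* if each predicate holds on exactly half of the rows.

**Definition: *Strategy, Overlap***

A strategy receives an instance, adaptively asks for labels of rows, and outputs $\mathcal V$. It may be randomized, but it must be correct for every target. OPT is the least expected number of questions of any strategy. Running time is measured in the size of the instance.

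For an algorithm that may err, the *overlap* of its output $\mathcal O$ is $|\mathcal O\cap\mathcal V|/|\mathcal O\cup\mathcal V|$.

### 4.2 Linear Codes

Fix a rational noise rate $\eta\in(0,1/2)$. Let $H$ be an $r\times\lambda$ matrix over $\mathbb F_2$ with $r\le\lambda$. Let $e\in\mathbb F_2^\lambda$ have independent entries, each equal to 1 with probability $\eta$. *Decoding* means recovering $e$ from $H$ and the syndrome $He$.

We write $\mathrm{err}(H)$ for the probability that $e$ is not the unique lightest vector with its syndrome. This is the failure probability of exhaustive decoding, with ties counted as failures.

**Definition: *Decoding Assumption***

Let $\eta=1/100$, and let $H$ be a uniformly random $\lfloor\lambda/2\rfloor\times\lambda$ matrix.

- The *decoding assumption* says that every randomized polynomial-time algorithm recovers $e$ with probability $\lambda^{-\omega(1)}$.
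- Its *strong form* says that, for some $\sigma\in(0,1)$, every algorithm running in time $2^{\lambda^\sigma}$ succeeds with probability at most $2^{-\lambda^\sigma}$ for all large $\lambda$.

This is learning parity with noise (Blum et al., 1993) with linearly many samples, written in terms of syndromes.

## 5. ENCODING A LINEAR CODE IN A TABLE

### 5.1 Types and Counters

We generate the target as follows. Put $\nu=-\ln(1-p)$, and give each predicate an independent Poisson number of *balls* with mean $\nu$. Let $K$ be the set of predicates that receive a ball. This is the required distribution.

Fix a set $S$ of *counters* and an integer $Q$.

**Definition: *Type, Counter Row***

A *type* is a set of predicates together with a *pattern*, which is a list of one, two or three counters, possibly with repetition. Distinct types share no predicates. Each predicate of a type carries one *tag* from $[Q]$ for each entry of the pattern. Every possible list of tags is carried by equally many predicates of the type.

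For $u\in S$ and $t\in[Q]$, the *counter row* $V(u,t)$ consists of all predicates that carry tag $t$ on an entry equal to $u$.

The numbers of balls in the types are independent Poisson variables. The *mean* of a type is $\nu$ times its size.

### 5.2 The Parity Gadget

The gadget is specified by vectors $h_1,\dots,h_R\in\mathbb F_2^d$, positive means $\mu_1,\dots,\mu_R$, and an accuracy $\delta$ whose reciprocal is an integer. Let the integer $\Lambda\ge2$ bound $d$, $R$ and every $\mu_j$. Set

$$P=(30\Lambda^3/\delta)^2,\qquad Q=P^3,\qquad p=P^{-8}.$$

The counters are vectors in $\mathbb F_2^d$. The set $S$ contains zero, the unit vectors, the $h_j$, and every vector obtained from an $h_j$ by repeatedly erasing the last 1. Thus $|S|\le2\Lambda^2$. If $u\in S$ has weight at least two, write $u=u'+u''$, where $u''$ is the unit vector at its last 1. Both summands lie in $S$.

There are two kinds of type.

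- **Sources.** Source $j$ has pattern $(h_j)$. Its size is a positive multiple of $Q$, chosen so that its mean is within $2Q\nu$ of $\mu_j$.
- **Mixers.** There is one mixer for the pattern $(0)$, one for each pattern $(u,u)$, and one for each pattern $(u,u',u'')$. Each has $Q^3$ predicates, and hence mean $M=\nu Q^3\in[P,2P]$.

The entries of every mixer pattern sum to zero in $\mathbb F_2^d$. There are at most $4\Lambda^2$ mixers, and the source means sum to at most $2\Lambda^2$. So the expected number of balls is at most $10\Lambda^2P$, and there are at most $10\Lambda^2P^9$ predicates. The mixer predicates outnumber the counter rows by a factor of at least $Q^2$.

Let $X_j$ be the number of balls in source $j$, and define

$$y(X)=\sum_j X_jh_j\in\mathbb F_2^d .$$

### 5.3 The Locked Table

Fix $\eta$ and an integer $a\ge5$. The instance $I(H,g)$ depends on an $r\times\lambda$ matrix $H$, a vector $g\in\mathbb F_2^\lambda$, and a large integer $c$. Throughout, $o(1)$ refers to $c\to\infty$ and is uniform in $H$, $g$ and $\lambda$. Put

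$$q=c^a,\qquad \theta=c/q,\qquad L=cq^4,\qquad N=c^2L,\qquad W=c^{(a-2)c}.$$

**Step 1: one module.** A module has $c$ wheels, each wheel has $q$ switches, and each switch has $q^3$ *cells*. This gives $L$ cells. Take a vector space with one block $\mathbb F_2^{r}\times\mathbb F_2$ per cell. For cell $i$, introduce the following sources, supported on block $i$.

- One *message source* has vector $(0,1)$ and prescribed mean $\kappa=q^{-3}\ln(1/\theta)$.
- For each column $H_j$ of $H$, one *noise source* has vector $(H_j,g_j)$ and prescribed mean $-\frac12\ln(1-2\eta)$.

The module is the parity gadget for these sources, with $\Lambda=L(\lambda+1)$ and $\delta=c^{-3}$.

Let $z_i$ count the balls in the message source of cell $i$, and let $e_i$ list the parities of its noise sources. Block $i$ of $y(X)$ is then

$$y_i=\big(He_i,\ \langle g,e_i\rangle+z_i \bmod 2\big). \tag{1}$$

Identify a switch with the set of predicates in its message sources. It is *open* if it misses $K$. At the prescribed means, the bits of $e_i$ are independent with rate $\eta$, and the switches are open independently with probability $\theta$.

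A *combination* is the union of one switch from each wheel of a module. It is a *key* if all its switches are open.

**Step 2: the predicates.** Take $c^2$ disjoint copies of the module, and add $c/p$ *dummy* predicates. There are $N$ cells in all.

**Step 3: the rows.** Include:

- the empty row;
- the counter rows of all modules;
- the *lock rows* $C\cup\{f\}$, for every combination $C$ and every predicate $f$;
- the *complement rows*, which are the complements of all the rows above.

These four classes are disjoint, and the complements make the instance balanced. Every combination is itself a lock row. Each lock row contains exactly one combination, because a switch has more than one predicate.

There is a constant $D=D(a)$ with $n\le(\lambda c)^D$. Call $c$ *admissible* if $c^c\ge\lambda^{2D}$. Since $q^c\le m\le4c^2q^cn$, every large admissible $c$ satisfies

$$2n\le c^c,\qquad c^{ac}\le m\le c^{(a+1)c}. \tag{2}$$

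The instance can then be built in time polynomial in $c^c$.

## 6. CORRECTNESS

### 6.1 What the Counter Rows Reveal

The first lemma says that the labels of a parity gadget disclose $y(X)$. The second says that they disclose almost nothing more about $X$.

**Lemma 1:**

Let $k_u$ be the number of negative rows among $V(u,1),\dots,V(u,Q)$. With probability at least $1-\delta$, we have $y(X)=\sum_{u\in S}k_u\,u$.

**Lemma 2:**

Let $X^*$ have independent Poisson coordinates with the prescribed means $\mu_j$. There is a randomized algorithm Sim, running in time polynomial in the size of the gadget, such that the pairs

$$(X,\ \text{labels of the counter rows})\qquad\text{and}\qquad\big(X^*,\ \mathrm{Sim}(y(X^*))\big)$$

are within total variation distance $\delta$.

### 6.2 A Short Dialogue Exists

A strategy with unlimited time can decode the syndromes in (1), remove the masks and read off a key.

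**Lemma 3:**

If $c$ is large and $\mathrm{err}(H)\le1/(4L)$, then $I(H,g)$ has $\mathrm{OPT}\le2n$ for every $g$.

### 6.3 A Short Dialogue Yields a Decoder

Conversely, an algorithm that approximates the view with $W$ questions can be used to decode.

**Lemma 4:**

Fix $\alpha>0$, and let $c$ be large and admissible. Suppose an algorithm $A$ runs on $I(H,g)$ in time $\tau$, asks at most $W$ questions, and has expected overlap at least $\alpha$. The expectation is over a uniform $g$, the target, and the coins of $A$.

Then, given $H$, $c$ and $He$, one can use $A$ to compute in time $\mathrm{poly}(\tau,c^c)$ a list that contains $e$ with probability at least $\alpha/(4N)$.

### 6.4 Hardness of Sample Selection

Theorem 1 is an unconditional reduction. It shows that a single family of codes that can be decoded reliably, but not efficiently, rules out every ratio $m^{1-\varepsilon}$.

**Theorem 1:**

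Fix $\varepsilon\in(0,1)$ and a noise rate $\eta$. Suppose some polynomial-time strategy asks at most $m^{1-\varepsilon}\cdot\mathrm{OPT}$ questions in expectation on every balanced instance.

Then one randomized polynomial-time algorithm decodes every $r\times\lambda$ matrix $H$ with $\mathrm{err}(H)\le1/\lambda$. Its failure probability tends to zero as $\lambda\to\infty$, uniformly in $H$.

Theorem 2 applies the construction to random codes and also covers approximate answers.

**Theorem 2:**

Fix $\varepsilon\in(0,1)$. Under the decoding assumption, there is a sequence of distributions on balanced instances, samplable in time polynomial in their size and with $m\to\infty$, such that:

- $\mathrm{OPT}\le2n\le m^\varepsilon$ with probability $1-o(1)$;
- every randomized polynomial-time algorithm that asks at most $m^{1-\varepsilon}$ questions has expected overlap $o(1)$.

In particular, every polynomial-time strategy asks more than $m^{1-\varepsilon}$ questions with probability $1-o(1)$. Under the strong form of the assumption, all of this holds with $n\le(\log m)^{O(1)}$.

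## 7. SAMPLE SELECTION UNDER A DENSE BIAS

In the strong form of Theorem 2, $2n$ questions suffice on average while efficient strategies need $\exp(n^{\Omega(1)})$. The targets there are short: since $n\ge P^9$ and $pn\le P^2$, they have at most $n^{2/9}$ predicates on average. We now show that such a gap is impossible for constant $p$.

Let $Z$ be the union of the rows answered positive so far. Call a row $V$ *settled* if $V\subseteq Z$, or if $V\supseteq V'\setminus Z$ for some row $V'$ answered negative. It must be positive in the first case and negative in the second.

The *nearest-row strategy* asks an unsettled row with $|V\setminus Z|$ as small as possible, until all rows are settled. It runs in polynomial time, and is in the spirit of the lattice traversals of Bonifati et al. (2016) and Bshouty et al. (2017).

**Theorem 3:**

Let $\mathrm{OPT}\ge1$ and $\delta\in(0,1/2)$. Put $B=\lceil\mathrm{OPT}/\delta\rceil$ and $v=\lceil p^{-1}\ln(B/\delta)\rceil$. With probability at least $1-2\delta$, the nearest-row strategy asks at most $(n+1)^v+B$ questions.

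For constant $p$ and $\delta$, and $\mathrm{OPT}\le2n$, this bound is $n^{O(\log n)}$.

## 8. DISCUSSION

### 8.1 Scope of the Lower Bound

The hard instances use one table, equality selections and a known prior. The lower bound therefore carries over to any model that contains this case, including models with joins or with a separate probability for each predicate. All filter factors equal $1/2$, so any bias computed from filter factors alone treats the predicates alike, as our prior does.

Some complexity assumption is unavoidable, because an optimal strategy can be run in polynomial space. We do not know whether an arbitrary one-way function suffices. We also leave open whether a ratio polynomial in $n$ is attainable for $p=1/2$.

### 8.2 Consequences for Likelihood-Biased Systems

Our tables are adversarial, so the results are compatible with the short dialogues observed in the Sphinx experiments. They do show that an accurate bias is not enough to guarantee such behavior, even when a short dialogue exists. A guarantee relative to the best use of the bias has to rest on further properties of the source data or of the bias.

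## 9. CONCLUSION

We asked whether a likelihood bias can be converted efficiently into a nearly optimal rule for selecting examples. Unless all reliably decodable binary linear codes have an efficient decoder, the best ratio available in polynomial time is $m^{1-o(1)}$. This is essentially the ratio obtained by showing the user the entire table.

## Appendix

We use two published results.

- **Goldreich and Levin (1989).** Suppose a randomized procedure, given a uniform $g\in\mathbb F_2^\lambda$, returns $\langle g,e\rangle$ with probability at least $1/2+\beta$. With $\mathrm{poly}(\lambda,1/\beta)$ steps and calls to it, one can compute a list that contains $e$ with probability at least $1/2$.
- **Harris (1960).** Under a product distribution on subsets of a finite set, conditioning on an increasing event does not raise the probability of a decreasing event.

Our algorithms sample Poisson variables of polynomially bounded mean. This can be done efficiently with exponentially small error, which the estimates below absorb.

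Lemmas 1 and 2 share one observation. Regard a pattern as a vector in $\mathbb Z^S$, and write $[u]$ for the basis vector of counter $u$. Let $Y_\rho$ count the balls in the mixer with pattern $\rho$. Define the *load vector*

$$\ell=x+\sum_\rho Y_\rho\,\rho,\qquad\text{where } x=\sum_jX_j[h_j].$$

Given all the counts $X_j$ and $Y_\rho$, the balls of each type fall independently and uniformly on its predicates. Their tags are therefore independent and uniform. So the conditional distribution of the labels depends only on $\ell$, and is as follows.

(∗) For each counter $u$, draw $\ell_u$ independent uniform tags. The row $V(u,t)$ is negative exactly when $t$ is drawn for $u$.

**Proof of Lemma 1:**

Every mixer pattern sums to zero, so $\sum_u\ell_u\,u=y(X)$ in $\mathbb F_2^d$. By (∗), $k_u=\ell_u$ for all $u$ unless two tags coincide.

The total number $T$ of balls is Poisson with mean at most $10\Lambda^2P$, and at most $3T$ tags are drawn. A coincidence therefore has probability at most

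$$\frac{9\,\mathbb E[T^2]}{2Q}\le\frac{9\,(10\Lambda^2P)^2}{P^3}=\frac{900\Lambda^4}{P}\le\delta .$$

■

**Proof of Lemma 2:**

For $y\in\mathbb F_2^d$, let $\hat y\in\mathbb Z^S$ be the sum of $[u]$ over the unit vectors $u$ in the support of $y$. On input $y$, Sim draws independent Poisson variables $Y_\rho$ of mean $M$ and applies (∗) to the load $\hat y+\sum_\rho Y_\rho\,\rho$.

Fix $X$, and put $y=y(X)$ and $|X|=\sum_jX_j$. We claim there are integers $b_\rho$ with

$$x=\hat y+\sum_\rho b_\rho\,\rho,\qquad\sum_\rho|b_\rho|\le3d\,|X|. \tag{3}$$

View $x$ as a multiset of $|X|$ vectors, and reduce it in three stages.

1. Remove each zero vector using the pattern $(0)$.
2. While some member $u$ has weight at least two, replace it by $u'$ and $u''$. Each replacement uses two patterns, because $[u]-[u']-[u'']$ equals the pattern $(u,u)$ minus the pattern $(u,u',u'')$. Each original member needs at most $d-1$ replacements.
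3. At most $d|X|$ unit vectors remain. Remove equal pairs using the patterns $(u,u)$.

No step changes the sum in $\mathbb F_2^d$. What is left is a set of distinct unit vectors with sum $y$, so it is $\hat y$. This proves (3).

The true load is thus $\hat y+\sum_\rho(Y_\rho+b_\rho)\rho$. For a Poisson variable $Y$ of mean $M$, the total variation distance between $Y$ and $Y+1$ is

$$\tfrac12\sum_{t\ge0}\big|\Pr[Y=t]-\Pr[Y=t-1]\big|=\tfrac12\,\mathbb E\,|1-Y/M|\le\frac1{2\sqrt M}.$$

By the triangle inequality, given $X$, the true and simulated loads are within distance $3d|X|/(2\sqrt M)$. By (∗), so are the labels. Since $\mathbb E|X|\le2\Lambda^2$, averaging over $X$ gives distance at most $3\Lambda^3/\sqrt P=\delta/10$.

Finally, the distance between two Poisson distributions is at most the difference of their means. Replacing $X$ by $X^*$ therefore adds at most $2RQ\nu\le4\Lambda P^{-5}\le\delta/10$. ■

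**Proof of Lemma 3:**

The strategy asks all counter rows. In each module it then proceeds as follows.

1. Compute $y$ by the formula of Lemma 1.
2. Estimate each $e_i$ by a lightest vector with the given syndrome.
3. Compute each $z_i\bmod2$ from (1).
4. In each wheel, choose a switch whose computed bits are all zero, and ask the resulting combination.

If a step cannot be carried out, the module is skipped.

If some combination $C$ is answered positive, the strategy asks $C\cup\{f\}$ for every predicate $f$. That row is negative exactly when $f\in K$, so the target becomes known. Otherwise the strategy asks every row. In both cases its output is correct.

A module yields a key unless one of four events occurs. The last three probabilities below are computed at the prescribed means, which by Lemma 2 costs an additional $\delta$.

- The value $y$ is misread. This has probability at most $\delta$.
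- Some $e_i$ is not uniquely lightest. This has probability at most $L\cdot\mathrm{err}(H)\le1/4$.
- Some $z_i$ is at least 2. This has probability at most $L\kappa^2\le c(\ln q)^2/q^2=o(1)$.
- Some wheel has no open switch. This has probability at most $c(1-\theta)^q\le c\exp(-c)$.

Each module therefore succeeds with probability at least $1/2$, independently of the others. There are at most $n/Q^2$ counter rows, and $m\le4c^2q^cn$. For large $c$, the expected number of questions is at most

$$n/Q^2+c^2+n+2^{-c^2}\cdot4c^2c^{ac}n\le2n .$$

■

**Proof of Lemma 4:**

*Step 1: an approximate view leads to a key.* With probability $1-o(1)$, all of the following hold.

- Some key exists, by the wheel estimate in the proof of Lemma 3, which does not use $\mathrm{err}(H)$.
- At least two dummies lie in $K$, by Chebyshev's inequality, since their expected number is $c$.
- At least half of the mixer predicates lie outside $K$, by Markov's inequality.

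A complement row omits at most one dummy, so in this event every complement row is negative. A key together with a mixer predicate outside $K$ forms a positive lock row. Positive lock rows thus outnumber the counter rows by a factor of at least $Q^2/2$. Hence all but a fraction $4/Q^2$ of the view consists of lock rows.

Extend $A$ by one last question, a uniformly random row of its output $\mathcal O$ if $\mathcal O$ is nonempty. In the event above, that row is a positive lock row with probability at least the overlap minus $4/Q^2$. So, with probability at least $\alpha-o(1)$, the extended algorithm asks a lock row whose combination is a key. It asks at most $W+1$ questions.

*Step 2: the muted run.* Given labels for the counter rows, define the *muted run* of the extended algorithm as follows. Counter rows receive the given labels, the empty row receives yes, and all other rows receive no. The limits on time and on questions are enforced.

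Suppose the counter labels are the true ones and two dummies lie in $K$. Then the muted run agrees with the true run up to and including the first request for a lock row whose combination is a key. So the muted run also makes such a request with probability at least $\alpha-o(1)$.

*Step 3: a statistical test.* The test receives $g$ and $N$ pairs $(s_i,w_i)\in\mathbb F_2^r\times\mathbb F_2$, one per cell. It does the following.

1. Build $I(H,g)$, and draw independent Poisson variables $z_i$ of mean $\kappa$.
2. Set $y_i=(s_i,\ w_i+z_i\bmod2)$, and apply Sim to each module.
3. Perform the muted run on the simulated labels.
4. Accept if the run asks a lock row whose combination has $z_i=0$ in all its cells.

Call a pair *real* if it is $(He_i,\langle g,e_i\rangle)$ for fresh noise $e_i$. Call it *null* if its second entry is instead a fresh uniform bit. Let $\pi_j$ be the acceptance probability when $g$ is uniform, the first $j$ pairs are real, and the rest are null.

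Apply Lemma 2 to the $c^2$ independent modules. Together with (1) and Step 2, this gives

$$\pi_N\ge\alpha-o(1)-c^2\delta=\alpha-o(1).$$

When all pairs are null, $(g,y)$ is independent of $z$, and so is the entire muted run. Hence

$$\pi_0\le(W+1)\theta^c\le2c^{-c}.$$

For large $c$ we conclude that $\pi_N-\pi_0\ge\alpha/2$.

*Step 4: prediction and decoding.* Given $s=He$ and $g$, choose a uniform $j\in[N]$ and a uniform bit $w$. Run the test with fresh real pairs before position $j$, the pair $(s,w)$ at position $j$, and fresh null pairs after it. Predict $w$ if the test accepts, and $1-w$ otherwise.

For a given $j$, the test accepts with probability $\pi_j$ conditional on $w=\langle g,e\rangle$, and with probability $\pi_{j-1}$ overall. Conditional on $w\ne\langle g,e\rangle$, it therefore accepts with probability $2\pi_{j-1}-\pi_j$. So the prediction is correct with probability $1/2+\pi_j-\pi_{j-1}$. Averaged over $j$, its advantage over $1/2$ is at least $\beta=\alpha/(2N)$.

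For fixed $e$ the advantage is at most $1/2$. Thus, with probability at least $\beta$ over $e$, it is at least $\beta/2$. For each such $e$, the Goldreich–Levin algorithm lists $e$ with probability at least $1/2$. The overall success probability is at least $\alpha/(4N)$, and the time is polynomial in $\tau$ and $c^c$. ■

**Proof of Theorem 1:**

Put $a=\lceil5/\varepsilon\rceil$ and $k=\lceil\sqrt\lambda\,\rceil$. Let $H'$ be block diagonal with $k$ copies of $H$, so that $\mathrm{err}(H')\le k/\lambda$. Take the least $c$ that is admissible for length $k\lambda$. Then $c\to\infty$, $c=O(\log\lambda)$ and $c^c=\lambda^{O(1)}$. In particular, $L$ and $N$ are polylogarithmic in $\lambda$, and $\mathrm{err}(H')\le1/(4L)$ for large $\lambda$.

By Lemma 3 and (2), the expected number of questions that the assumed strategy asks on $I(H',g)$ is at most

$$m^{1-\varepsilon}c^c\le c^{((a+1)(1-\varepsilon)+1)c}\le c^{(a-3)c}=W/c^c .$$

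Stop it after $W$ questions. By Markov's inequality its expected overlap is at least $1/2$. Lemma 4 gives a polynomial-time algorithm $E$ that, from $(He_1,\dots,He_k)$, lists $(e_1,\dots,e_k)$ with probability at least $\gamma=1/(8N)$.

Call $e$ *bad* if, for every position $i$, the success probability of $E$ conditional on $e_i=e$ is below $\gamma/(2k)$. Let $\xi$ be the probability that $e$ is bad. Separating the cases in which no block is bad and some block is bad gives

$$\gamma\le(1-\xi)^k+k\cdot\frac{\gamma}{2k}.$$

Hence $\xi\le\ln(2/\gamma)/k=o(1)$.

To decode $s=He$, place $s$ in each position in turn. For each position, run $E$ a total of $\lceil2k\lambda/\gamma\rceil$ times, with fresh noise in the other positions, and collect the corresponding block of every listed vector. Output a lightest collected vector with syndrome $s$.

If $e$ is not bad, it is collected with probability at least $1-\exp(-\lambda)$. If it is collected and uniquely lightest, it is the output. The failure probability is at most $\xi+\exp(-\lambda)+1/\lambda=o(1)$. ■

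**Proof of Theorem 2:**

Put $a=\lceil5/\varepsilon\rceil$. Draw $H$ as in the decoding assumption, draw $g$ uniformly, and output $I(H,g)$. For the basic statement take the least admissible $c$. For the strong statement take $c=\lceil\lambda^{\sigma/2}\rceil$, which is admissible for large $\lambda$. In the second case $\log m\ge c$, so $n\le(\lambda c)^D=(\log m)^{O(1)}$.

Two distinct vectors have the same syndrome with probability $2^{-\lfloor\lambda/2\rfloor}$ over $H$. Therefore

$$\mathbb E\,\mathrm{err}(H)\le\Pr\big[|e|>\lambda/50\big]+2^{-\lfloor\lambda/2\rfloor}\sum_{t\le\lambda/50}\binom\lambda t=2^{-\Omega(\lambda)}.$$

Since $L\le\lambda^{O(1)}$, Lemma 3 applies with probability $1-o(1)$. By (2), $2n\le c^c\le m^{\varepsilon}$. This proves the first item.

Also by (2), $m^{1-\varepsilon}\le W$. Suppose a polynomial-time algorithm within this budget has expected overlap at least $2\alpha$, for a constant $\alpha>0$ and infinitely many $\lambda$. For those $\lambda$, it meets the hypothesis of Lemma 4 on at least a fraction $\alpha$ of the matrices $H$. Choosing a random member of the resulting list recovers $e$ with probability $c^{-O(c)}$, in time $c^{O(c)}$.

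In the basic case $c^{O(c)}=\lambda^{O(1)}$. In the strong case $c^{O(c)}=2^{o(\lambda^\sigma)}$. Each contradicts the corresponding assumption, which proves the second item. The statement about strategies follows by stopping a strategy after $m^{1-\varepsilon}$ questions. ■

**Proof of Theorem 3:**

Fix a deterministic optimal strategy $A^*$. With probability at least $1-\delta$, it asks at most $B$ questions.

Consider any history of $A^*$, and let $Z'$ be the union of its positive rows. Given this history, $K$ has the product distribution on $[n]\setminus Z'$, conditioned on meeting every negative row. That is an increasing event. By Harris's inequality, the next row $V$ is positive with probability at most $(1-p)^{|V\setminus Z'|}$. So, except with probability $B\exp(-pv)\le\delta$, each positive answer among the first $B$ adds at most $v$ predicates to $Z'$.

Fix a target for which both events hold, and let $Z^*$ be the union of all its positive rows. We need two facts about $A^*$.

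- *It ends with $Z'=Z^*$.* The target $[n]\setminus Z'$ is consistent with its answers, and so must define the same view.
- *There are at most $B$ inclusion-minimal sets $U$ among the nonempty sets $V\setminus Z^*$.* For each such $U$, the strategy must ask a row with $V\setminus Z^*=U$. Otherwise the target $[n]\setminus(Z^*\cup U)$ would be consistent with its answers and define a different view.

Now consider the nearest-row strategy. Call $V\setminus Z$, taken at the moment $V$ is asked, the *residue* of that question. Residues are nonempty and pairwise distinct: a positive answer moves its residue into $Z$, and a negative answer settles every row containing its residue. Hence at most $(n+1)^v$ questions have residues of size at most $v$.

Suppose the strategy is about to ask a question with a larger residue. Every positive row with at most $v$ predicates outside $Z$ is then settled, and so lies inside $Z$. Induction along the positive answers of $A^*$ gives $Z=Z^*$.

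From that moment on, every residue is one of the minimal sets $U$. Indeed, suppose it strictly contained such a set. A row with $V\setminus Z^*=U$ would be nearer, so it would already be settled as negative, and this would settle the chosen row too. Thus at most $B$ further questions are asked. ■
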